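# How Long Can Negative Curvature Delay Over-smoothing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral proofs of over-smoothing in graph neural networks (GNNs) need a Euclidean norm on the features. The proof from positive Ollivier-Ricci curvature works in every norm. We ask what happens in a general norm when the graph has a spectral gap but no positive curvature. We prove that on every bounded-degree expander, a mean-aggregation network with 1-Lipschitz layers over-smooths at a depth polynomial in its width $w$, whatever the norm and the number of nodes. Conversely, negative curvature allows a polynomial delay. On Ramanujan graphs we find the worst-case depth up to logarithmic factors. It is $w$ over all norms and degrees, and $\sqrt w$ for the maximum norm at fixed degree. If the layers are 1-Lipschitz only on the features they actually receive, it jumps to $e^{\Theta(w)}$.

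## 1. Introduction

A deep GNN over-smooths when repeated aggregation gives all nodes nearly the same features. One explanation is spectral: averaging shrinks the variance of the features, and a 1-Lipschitz layer cannot restore it (Oono & Suzuki, 2020; Cai & Wang, 2020). Nguyen et al. (2023) gave a geometric explanation. Their Proposition 4.3 shows that features collapse exponentially fast on a regular graph whose edges have sufficiently positive Ollivier-Ricci curvature.

Positive curvature implies a spectral gap, so the second explanation may look like a special case of the first. It is not. Apart from its Lipschitz hypotheses, the proof of Nguyen et al. uses only the triangle inequality. It therefore holds in every norm and at every width. It also applies the Lipschitz bound on the update function only to vectors that occur in the forward pass. The variance argument needs an inner product, and converting to one can cost a factor $\sqrt w$ at every layer. The choice of norm matters in practice, since networks with certified robustness are often 1-Lipschitz in the maximum norm (Anil et al., 2019; Zhang et al., 2021).

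We therefore ask: *can a spectral gap replace positive curvature, or can a network use negative curvature to escape over-smoothing?* Sparse expanders are the natural test case. They must have negatively curved edges (Salez, 2022), and they have been proposed as propagation graphs for GNNs (Deac et al., 2022).

**Contribution.** Our answer has three parts.

1. We prove that a spectral gap forces over-smoothing in every norm. On bounded-degree expanders the required depth is polynomial in the width and independent of the number of nodes.
2. On negatively curved graphs we construct networks that postpone over-smoothing for polynomially many layers. On Ramanujan graphs we obtain matching exponents (Table 1).
3. We prove that the depth becomes exponential in the width when the Lipschitz bound is imposed only on the data. The positive-curvature argument does not see this distinction.

*Table 1. Worst-case number of layers needed to halve the spread of the features on Ramanujan graphs, up to constant factors. The fixed-degree lower bounds hold for degree $q+1$, where $q\equiv1\pmod 4$ is any prime. The first row is known.*

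| Norm | Layers 1-Lipschitz | Degree | Lower bound | Upper bound |
|---|---|---|---|---|
| Euclidean | everywhere | any | $1$ | $1$ |
| maximum | everywhere | fixed | $\sqrt w/\log w$ | $\sqrt w\log^4w$ |
| any | everywhere | any | $w/\log w$ | $w\log^4w$ |
| any | on the data | fixed | $e^{cw}$ | $e^{Cw}$ |

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the upper bounds and the constructions. Section 5 compares them on Ramanujan graphs, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and connected, with $n\ge2$ vertices, maximum degree $\Delta$ and path distance $d$. The set $\tilde{\mathcal N}_u$ consists of $u$ and its neighbors. We write $|\cdot|$ for a norm on $\mathbb R^w$ and call 1-Lipschitz maps *nonexpansive*. Positive constants $c,C$ may change from line to line and depend only on their subscripts.

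## 2. Related Work

**Over-smoothing:** The Euclidean theory is due to Oono & Suzuki (2020) and Cai & Wang (2020). A version in terms of pairwise distances appears in Ed-dib & Aboussalah (2026). Wu et al. (2023) prove exponential convergence for attention networks with entrywise activations, under an entrywise bound on products of weight matrices. Their rate comes from a joint spectral radius of the given graph, whereas ours depends only on the width, degree and spectral gap. In control theory, Aminzare & Sontag (2014) prove synchronization in general norms for special graphs such as paths and complete graphs.

**Nonlinear spectral gaps:** Matoušek (1997), Mendel & Naor (2014) and Naor (2021) prove Poincaré inequalities for maps from expanders into normed spaces. These concern a single configuration of points. We need a quantity that keeps decreasing through arbitrary nonlinear layers.

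**Transport and embeddings:** Our constructions borrow three ideas. Transport distances control Lipschitz message passing (Chuang & Jegelka, 2022; Chen et al., 2023). Distances to random sets give economical coordinates (Bourgain, 1985). Suitable low-dimensional quotients of $\ell_1$ preserve the norms of sparse vectors (Donoho, 2006; Linial & Novik, 2006).

## 3. Preliminaries

### 3.1. Message Passing Neural Networks

Let $\mu_u$ be the uniform measure on $\tilde{\mathcal N}_u$ and put $P(u,x)=\mu_u(x)$. This walk is reversible for the probability measure $\pi(u)\propto\deg u+1$. Let $\lambda<1$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$. We call $\mathcal G$ *Ramanujan* if it is $\Delta$-regular with $\Delta\ge3$ and every adjacency eigenvalue except the largest has absolute value at most $2\sqrt{\Delta-1}$.

We use the mean-aggregation model of Nguyen et al. (2023),
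$$X^{k+1}_u=\phi_k\Big(\sum_x\mu_u(x)\,\psi_k(X^k_x)\Big),$$
with nonexpansive maps $\phi_k,\psi_k:\mathbb R^w\to\mathbb R^w$. We may absorb $\psi_0$ into the input and $\psi_{k+1}$ into $\phi_k$. It therefore suffices to study
$$X^{k+1}=\phi_k(PX^k),\tag{1}$$
where $\phi_k$ acts on each node separately.

### 3.2. The Over-smoothing Depth

The *spread* of $X:\mathcal V\to\mathbb R^w$ is
$$S(X)=\Big(\sum_{u,v}\pi(u)\pi(v)\,|X_u-X_v|^2\Big)^{1/2}.$$
It never increases along (1). It also controls the edge sum used by Nguyen et al., since $\sum_{(u,v)\in\mathcal E}|X_u-X_v|\le(2|\mathcal E|+n)S(X)$.

The *over-smoothing depth* $T=T(\mathcal G,|\cdot|)$ is the least $k$ such that $S(X^k)\le S(X^0)/2$ for all inputs and all nonexpansive layers. If the $\phi_k$ are $L$-Lipschitz and the $\psi_k$ are $M$-Lipschitz, rescaling each layer gives
$$S(X^k)\le(LM)^k\,2^{-\lfloor k/T\rfloor}S(X^0).\tag{2}$$
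For nonexpansive layers in a Euclidean norm, the variance argument gives $S(X^k)\le\lambda^kS(X^0)$.

### 3.3. Ollivier-Ricci Curvature

For $u\ne v$, the curvature of Ollivier (2009) is
$$\kappa(u,v)=1-\frac{W_1(\mu_u,\mu_v)}{d(u,v)},$$
where $W_1$ is the least value of $\mathbb E\,d(x,y)$ over couplings $(x,y)$ of $\mu_u$ and $\mu_v$. Nguyen et al. compute it for the walk without self-loops. We use the walk over which the network averages.

## 4. Analysis Based on Spectral Gap and Curvature

### 4.1. Spectral Gap and Over-smoothing

After $O(\log w)$ purely linear steps on an expander, the spectral gap outweighs the factor $\sqrt w$ lost in passing to a Euclidean norm. The difficulty is that a nonlinear map follows every step. The next lemma lets us treat a small part of the computation as if it were linear.

**Lemma 4.1.** *Suppose $\phi_k(0)=0$ for all $k$. Put $\delta=1/(\Delta+1)$ and $\rho(y)=|X^0_y|$. Define $Z^0=X^0$ and $Z^{k+1}_y=\phi_k(\delta Z^k_y)$. Then $|Z^k_y|\le\delta^k\rho(y)$, and*
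$$|X^k_u-Z^k_y|\le P^k\rho(u)-\delta^k\rho(y)\qquad\text{whenever }d(u,y)\le k.$$

The vector $Z^k_y$ is the response of the network to the input at $y$ alone. Subtracting it improves the obvious bound $|X_u^k|\le P^k\rho(u)$ for all nearby $u$ at once. We can therefore average over $y$, and this average is linear.

**Theorem 4.2.** *Let $r\ge0$ be the least integer with $\lambda^{r+1}\sqrt w\le1/2$. For every norm on $\mathbb R^w$,*
$$T\le3(r+1)(\Delta+1)^r.$$
*In particular, if $\lambda>0$, then $T\le3(r+1)(4w)^{\log(\Delta+1)/(2\log(1/\lambda))}$.*

No regularity or curvature is assumed, and $n$ does not appear. On regular graphs we can collect the contributions of all walks from $y$ to $u$, which gives sharp exponents.

**Theorem 4.3.** *Let $\mathcal G$ be Ramanujan.*

*(i) For every norm on $\mathbb R^w$, $T\le Cw\log^4(2w)$, with $C$ independent of the degree.*

*(ii) For the maximum norm, $T\le C_\Delta\sqrt w\log^4(2w)$.*

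### 4.2. Negative Graph Curvature and Delayed Over-smoothing

For lower bounds we construct a nonexpansive $\phi$ and a nonconstant $X$ with
$$\phi(PX)=(1-\varepsilon)X.\tag{3}$$
Repeating this one layer gives $X^k=(1-\varepsilon)^kX$, so $T\ge1/(2\varepsilon)$.

Let $0<\theta<1$ and let $\ell\ge1$ be an integer. We call $\mathcal G$ *$(\theta,\ell)$-dispersive* if
$$\mathbb E\,\theta^{d(x,y)}\le\theta^{d(u,v)}$$
for all $u,v$ with $1\le d(u,v)\le\ell$ and every coupling $(x,y)$ of $\mu_u$ and $\mu_v$. Negative curvature up to distance $\ell$ implies this property.

**Lemma 4.4.** *(i) Let $0<a\le2$. If $\kappa(u,v)\le-a/d(u,v)$ whenever $1\le d(u,v)\le\ell$, then $\mathcal G$ is $(e^{-a/4},\ell)$-dispersive.*

*(ii) A $\Delta$-regular graph with $\Delta\ge3$ and girth greater than $2\ell+4$ is $((\Delta-1)^{-1/2},\ell)$-dispersive.*

**Theorem 4.5.** *Let $\mathcal G$ be $(\theta,\ell)$-dispersive, and suppose $\varepsilon:=\theta^{\ell-1}/(1-\theta)<1$. Let $b$ be the largest size of a ball of radius $\ell$. If $w\ge C_\Delta\,\ell\,b\log n$, then (3) has a solution in the maximum norm on $\mathbb R^w$.*

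The delay is thus exponential in the range over which the curvature is negative, however large the spectral gap is.

If we may also choose the norm, small overlaps between neighborhoods already cause a delay. This is a converse to the mechanism of Nguyen et al. (2023, Lemma 4.1 and Theorem 4.2), in which positive curvature acts by forcing large overlaps.

**Proposition 4.6.** *Suppose $\tau:=\max_{u\ne v}\sum_x\min(\mu_u(x),\mu_v(x))<1$. If $w\ge C\Delta\log n$, then (3) has a solution with $\varepsilon=\tau$ in some norm on $\mathbb R^w$.*

### 4.3. Layers That Are Nonexpansive Only on the Data

Lemma 4.1 evaluates the layers at vectors that need not occur in the forward pass. This cannot be avoided. Define $T_{\rm data}$ like $T$, but over all sequences satisfying
$$|X^{k+1}_u-X^{k+1}_v|\le|(PX^k)_u-(PX^k)_v|\qquad\text{for all }u,v,k.\tag{4}$$
For the model (1), this is the only property of the layers used in the curvature proof of Nguyen et al.

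**Theorem 4.7.** *(i) For every graph and every norm on $\mathbb R^w$, $T_{\rm data}\le Cw\,17^w/(1-\lambda)$.*

*(ii) Let $\mathcal G$ and $\varepsilon$ be as in Theorem 4.5. If $w\ge C_{\Delta,\theta}\log n$, then $T_{\rm data}\ge1/(2\varepsilon)$ for some norm on $\mathbb R^w$.*

## 5. Sharpness on Ramanujan Graphs

Applying these constructions to known Ramanujan graphs completes Table 1.

**Corollary 5.1.** *Fix a prime $q\equiv1\pmod4$. For all sufficiently large $w$ there exist:*

*(i) a $(q+1)$-regular Ramanujan graph with $T\ge c_q\sqrt w/\log w$ in the maximum norm on $\mathbb R^w$;*

*(ii) a $(q+1)$-regular Ramanujan graph and a norm on $\mathbb R^w$ with $T_{\rm data}\ge e^{c_qw}$;*

*(iii) a Ramanujan graph, of degree depending on $w$, and a norm on $\mathbb R^w$ with $T\ge cw/\log w$.*

These bounds also locate the Lipschitz constant at which over-smoothing stops being inevitable. By (2), the features collapse whenever $LM<2^{1/T}$. By (3), the layer $\phi/(1-\varepsilon)$ preserves nonconstant features forever. Over all Ramanujan graphs and all norms on $\mathbb R^w$, the critical value of $LM$ is therefore $1+w^{-1+o(1)}$. For the maximum norm and degree $q+1$, it is $1+w^{-1/2+o(1)}$.

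## 6. Conclusion

A spectral gap can replace positive curvature as a cause of over-smoothing in any norm, at a price that depends on the width. On bounded-degree expanders the price is polynomial for nonexpansive layers, and exponential for layers that are nonexpansive only on the data. Negatively curved graphs show that both prices are necessary.

**Limitations.** For arbitrary norms on Ramanujan graphs of fixed degree $q+1$, we only place the exponent of $w$ between $1/2$ and $1$. Our lower bounds use inputs and layers designed for the graph, and we do not claim that training finds them. We do not treat attention, sum aggregation or separate skip connections.

## Appendix A. Auxiliary Facts

For a scalar or vector function $Z$ on $\mathcal V$, write $\|Z\|=(\sum_u\pi(u)|Z_u|^2)^{1/2}$ and $\bar Z=\sum_u\pi(u)Z_u$. Applying $P$ does not increase $\|\cdot\|$.

Put $\operatorname{rad}(X)=\min_{c\in\mathbb R^w}\|X-c\|$. Then $\operatorname{rad}\le S\le2\operatorname{rad}$, and nonexpansive maps of $\mathbb R^w$ do not increase $\operatorname{rad}$. Since $2e^{-3/2}<1/2$,
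$$\operatorname{rad}(X^m)\le(1-p/2)\operatorname{rad}(X^0)\text{ for all networks and inputs}\quad\Longrightarrow\quad T\le m\lceil3/p\rceil.\tag{5}$$

To *center* a network at $c_0$, set $c_{k+1}=\phi_k(c_k)$. Replace $X^k$ by $X^k-c_k$, and $\phi_k$ by $h\mapsto\phi_k(h+c_k)-c_{k+1}$. This preserves (1) and all distances, and it makes $\phi_k(0)=0$.

Any of our examples can be widened by adding zero coordinates that the layers ignore, using the maximum of the norms of the two blocks.

**Lemma A.1.** *Let $Q$ be a stochastic matrix that preserves $\pi$ and has norm at most $\beta$ on mean-zero scalar functions. Then $\|QZ-\bar Z\|\le\beta\sqrt w\,\|Z\|$ for all $Z:\mathcal V\to\mathbb R^w$.*

*Proof.* By John's theorem (1948), some Euclidean norm satisfies $|h|\le|h|_2\le\sqrt w\,|h|$. Apply the hypothesis to each orthonormal coordinate of $Z-\bar Z$, and bound the variance by the second moment. ∎

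**Lemma A.2.** *Suppose (4) holds, and put $D_k(u,v)=|X^k_u-X^k_v|$. Then $S(X^k)$ is nonincreasing. For all $k,s$ there is a function $e$ with*
$$D_{k+s}\le\mathbb E D_k+e,\qquad(\mathbb E e^2)^{1/2}\le\lambda^sS(X^k),$$
*where $\mathbb E$ refers to $\pi\otimes\pi$. In particular, $S(X^{k+s})\le\mathbb ED_k+\lambda^sS(X^k)$.*

*Proof.* The triangle inequality gives $D_{k+1}\le(P\otimes P)D_k$. The operator $P\otimes P$ preserves order, is a contraction of $L^2(\pi\otimes\pi)$, and has norm $\lambda$ on mean-zero functions. ∎

Garnaev & Gluskin (1984), sharpening Kashin (1977), proved that for $1\le m<n$ some subspace of $\mathbb R^n$ of codimension at most $m$ satisfies $\|h\|_2\le C\sqrt{(1+\log(n/m))/m}\,\|h\|_1$. Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are unweighted. Cauchy–Schwarz gives the following consequence, with $H=\{0\}$ if the required codimension is at least $n$.

**Lemma A.3.** *For $s\ge1$ and $0<\eta<1$ there is a subspace $H\subset\mathbb R^{\mathcal V}$ of codimension at most $Cs\eta^{-2}\log n$ such that $\sum_{x\in A}|h(x)|\le\eta\|h\|_1$ for all $h\in H$ and all sets $A$ with $|A|\le s$.*

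## Appendix B. Proofs

### B.1. Proof of Lemma 4.1

Since $\phi_k(0)=0$, induction gives $|X^k_u|\le P^k\rho(u)$ and $|Z^k_y|\le\delta^k\rho(y)$.

The main inequality is trivial for $k=0$. Assume it for $k$, and let $d(u,y)\le k+1$. Choose $v\in\tilde{\mathcal N}_u$ with $d(v,y)\le k$. Then
$$(PX^k)_u-\delta Z^k_y=\delta(X^k_v-Z^k_y)+\sum_x\big(P(u,x)-\delta\mathbf 1_{x=v}\big)X^k_x.$$
All coefficients are nonnegative, so the norm of this vector is at most
$$\delta\big(P^k\rho(v)-\delta^k\rho(y)\big)+P^{k+1}\rho(u)-\delta P^k\rho(v)=P^{k+1}\rho(u)-\delta^{k+1}\rho(y).$$
As $\phi_k$ is nonexpansive, the same bound holds for $|X^{k+1}_u-Z^{k+1}_y|$. ∎

### B.2. Proof of Theorem 4.2

Center the network so that $\|\rho\|=\operatorname{rad}(X^0)$. Averaging Lemma 4.1 over $y$ with weights $P^r(u,y)$ gives
$$|X^r_u-(P^rZ^r)_u|\le(1-\delta^r)P^r\rho(u).$$
Hence $\|PX^r-P^{r+1}Z^r\|\le(1-\delta^r)\|\rho\|$. By Lemma A.1 and the choice of $r$,
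$$\|P^{r+1}Z^r-\bar Z^r\|\le\tfrac12\delta^r\|\rho\|.$$
Therefore $\operatorname{rad}(X^{r+1})\le\operatorname{rad}(PX^r)\le(1-\delta^r/2)\operatorname{rad}(X^0)$, and (5) gives the first bound. The minimality of $r$ gives $\lambda^{-r}\le2\sqrt w$, which yields the second. ∎

### B.3. Proof of Theorem 4.3

Put $q=\Delta-1\ge2$. The measure $\pi$ is uniform, and
$$\lambda\le\frac{1+2\sqrt q}{q+2}\le\min(0.96,\,3/\sqrt q).$$

**Non-backtracking walks.** Let $B_j(u,y)$ be the probability that a uniform non-backtracking walk of length $j$ from $u$ ends at $y$. This matrix is symmetric and stochastic. For $j\ge1$, the standard recurrence for these walks gives
$$(q+1)q^{j-1}B_j=q^{j/2}\big(U_j-q^{-1}U_{j-2}\big)\big(\mathbf A/(2\sqrt q)\big).$$
Here $\mathbf A$ is the adjacency matrix, the $U_j$ are the Chebyshev polynomials of the second kind, and $U_{-1}=0$. Since $|U_j|\le j+1$ on $[-1,1]$, the norm of $B_j$ on mean-zero functions is at most
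$$\beta_j:=(j+1)q^{-j/2}.$$

**The covering tree.** Consider the walk with self-loops on the $\Delta$-regular tree. Let $p_t(j)$ be its probability of moving in $t$ steps to a given vertex at distance $j$.

The distance from the start changes by at most one per step and has conditional drift at least $(q-1)/(q+2)\ge1/4$. So the expected time to reach distance $j\ge1$ is at most $4j$. This time is at most $8j$ with probability at least $1/2$, and it therefore equals some $t\le8j$ with probability at least $1/(16j)$. The sphere has $(q+1)q^{j-1}$ vertices, so
$$p:=p_t(j)\ge\frac1{24jq^j}.\tag{6}$$
For $j=0$ we take $t=0$ and $p=1$.

Now run a centered network on the tree. If two inputs differ by a function $\xi$, induction shows that their outputs at a vertex $\tilde u$ after $t$ layers differ by at most $\sum_{\tilde x}p_t(d(\tilde u,\tilde x))|\xi_{\tilde x}|$. The zero input gives zero output, and the lift of $X^0$ gives the lift of $X^t$.

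Place $X^0_y$ at one vertex of the tree and zero elsewhere. Let $Z_y$ be the output after $t$ layers at distance $j$ from that vertex. By symmetry, $Z_y$ does not depend on the choice of the two vertices. If $B_j(u,y)>0$, then $u$ and $y$ have lifts at distance $j$. Comparing this input with the zero input and with the lift of $X^0$ gives, with $\rho(y)=|X^0_y|$,
$$|Z_y|\le p\rho(y),\qquad|X^t_u-Z_y|\le P^t\rho(u)-p\rho(y)\quad\text{if }B_j(u,y)>0.\tag{7}$$
Note also that $P^t(u,y)\ge p$ whenever $B_j(u,y)>0$.

**Part (i).** Let $j\ge0$ be least with $3q^{-1/2}\beta_j\sqrt w\le1/2$. Center so that $\|\rho\|=\operatorname{rad}(X^0)$. Averaging (7) gives
$$|X^t_u-(B_jZ)_u|\le\big((P^t-pB_j)\rho\big)(u).$$
The matrix $P^t-pB_j$ is symmetric, has nonnegative entries and has row sums $1-p$. Its norm is therefore at most $1-p$. Applying Lemma A.1 to $PB_j$, we obtain
$$\|PX^t-\bar Z\|\le(1-p)\|\rho\|+\tfrac12p\|\rho\|.$$
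By (5), $T\le(t+1)\lceil3/p\rceil$. If $j=0$, this is at most $3$. Otherwise minimality gives $q^j<36j^2w$, so $j\le C\log(2w)$. Then (6) gives $T\le Cj^2q^j\le Cw\log^4(2w)$.

**Part (ii).** Let $j\ge1$ be least with $2w\beta_j^4\le1/2$, that is, with $q^j\ge2(j+1)^2\sqrt w$. Then $q^{j-1}<2j^2\sqrt w$. Hence $j\le C\log(2w)$ and, by (6), $1/p\le48qj^3\sqrt w$.

*Step 1: if the input lies in a cube of side $1$, then $\mathbb ED_t\le1-p/4$.*

Center at the middle of the cube. Then $\rho\le1/2$, and so $|X^t_u|\le1/2$ for all $u$. By (7), $|X^t_u-Z_y|\le(1-p)/2$ whenever $B_j(u,y)>0$. For each coordinate $i$, let
$$A_i^\pm=\{u:\pm X^t_{u,i}>(1-p)/2\}.$$
If $u\in A_i^\pm$ and $B_j(u,y)>0$, then $\pm Z_{y,i}>0$. So $B_j\mathbf 1_{A_i^+}$ and $B_j\mathbf 1_{A_i^-}$ have disjoint supports. Separating their means gives
$$0\ge\pi(A_i^+)\pi(A_i^-)-\beta_j^2\sqrt{\pi(A_i^+)\pi(A_i^-)},$$
and hence $\pi(A_i^+)\pi(A_i^-)\le\beta_j^4$.

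Every pair with $D_t>1-p/2$ lies in some $A_i^+\times A_i^-$ or $A_i^-\times A_i^+$. These pairs have total measure at most $2w\beta_j^4\le1/2$. Since $D_t\le1$ everywhere, Step 1 follows.

*Step 2: general inputs.*

Rescale so that $S(X^0)=1$. Choose $s\le C_\Delta\log(2w)$ with $\lambda^s\le p/(24w)$. Lemma A.2 gives $\mathbb E(D_s-1)_+^2\le\lambda^{2s}$.

Let $f$ be a coordinate of $X^s$. By continuity there is a number $a$ for which $\mathbb E_\pi(f-a-1)_+$ and $\mathbb E_\pi(a-f)_+$ have a common value $m$. For all $u,v$,
$$4\,(f(u)-a-1)_+\,(a-f(v))_+\le(f(u)-f(v)-1)_+^2.$$
Averaging gives $2m\le\lambda^s$. So clipping $f$ to $[a,a+1]$ changes it by at most $\lambda^s$ in $L^1(\pi)$.

Clipping every coordinate puts the features in a cube of side $1$ and moves them by at most $w\lambda^s$ on average. Later layers do not increase this average error. Step 1 therefore gives
$$\mathbb ED_{s+t}\le1-p/4+2w\lambda^s.$$
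By Lemma A.2, $S(X^{2s+t})\le1-p/4+3w\lambda^s\le1-p/8$. Iterating, $T\le(2s+t)\lceil8/p\rceil\le C_\Delta\sqrt w\log^4(2w)$. ∎

### B.4. Proof of Lemma 4.4

(i) Under any coupling, $Y=d(x,y)-d(u,v)$ satisfies $|Y|\le2$ and $\mathbb EY\ge a$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-aY/4}\le1-a^2/4+a^2/4=1$.

(ii) Put $j=d(u,v)$, $Y=d(x,v)-j$ and $Y'=d(u,y)-j$. By the girth assumption, the distances between $\tilde{\mathcal N}_u$ and $\tilde{\mathcal N}_v$ are those of the tree. Hence $d(x,y)\ge j+Y+Y'$. Each of $Y,Y'$ takes the values $-1,0,1$ with probabilities proportional to $1,1,\Delta-1$. For $\theta^2=1/(\Delta-1)$, Cauchy–Schwarz gives
$$\mathbb E\,\theta^{Y+Y'}\le\frac{\theta^{-2}+1+(\Delta-1)\theta^2}{\Delta+1}=1.\qquad∎$$

### B.5. Proof of Theorem 4.5

Put $\sigma(x,y)=1-\theta^{d(x,y)}$ and $\nu=\theta^{\ell-1}$. The function $\sigma$ is a metric, because
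$$\sigma(x,y)+\sigma(y,y')-\sigma(x,y')\ge\sigma(x,y)\,\sigma(y,y').\tag{8}$$

**Potentials.** Let $1\le d(u,v)\le\ell$. Apply linear programming duality to the maximum of $\mathbb E\,\theta^{d(x,y)}$ over couplings. It gives functions $\alpha$ on $\tilde{\mathcal N}_u$ and $\alpha'$ on $\tilde{\mathcal N}_v$ with
$$\alpha(x)+\alpha'(y)\ge\theta^{d(x,y)},\qquad\mathbb E_{\mu_u}\alpha+\mathbb E_{\mu_v}\alpha'\le\theta^{d(u,v)}.$$
Shifting them by opposite constants, we may assume $\min\alpha=0$. Then both are nonnegative. When $d(u,v)>\ell$, we put $\alpha=\alpha'=0$.

Fix an ordering of each neighborhood. The linear program depends only on the matrix of distances between $\tilde{\mathcal N}_u$ and $\tilde{\mathcal N}_v$, whose entries are within $2$ of $d(u,v)$. So for each $u$, one list of at most $m=C_\Delta\ell$ functions $\alpha$ contains a valid choice for every $v\ne u$.

**A random coordinate.** Form a set $U$ by including each vertex independently with probability $1/(b+1)$. For each $u\in U$, draw $\alpha_u$ uniformly from its list. Define
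$$F(y)=\max_{u\in U}\ \max_{x\in\tilde{\mathcal N}_u}\big(\theta^{d(x,y)}-\alpha_u(x)\big)_+,$$
with $F=0$ if $U$ is empty. Each term is 1-Lipschitz for $\sigma$, and so is $F$.

Say that $F$ *serves* an ordered pair $u\ne v$ if three conditions hold: $u\in U$, the function $\alpha_u$ is the one chosen for $(u,v)$, and no vertex of $U\setminus\{u\}$ is within distance $\ell$ of $v$. This has probability at least $1/(em(b+1))$.

In that event, $F\ge1-\alpha$ on $\tilde{\mathcal N}_u$. On $\tilde{\mathcal N}_v$, a vertex of $U$ farther than $\ell$ from $v$ contributes at most $\nu$, so $F\le\alpha'+\nu$ there. Since $\sigma(u,v)\ge1-\theta$, we obtain
$$PF(u)-PF(v)\ge\sigma(u,v)-\nu\ge(1-\varepsilon)\sigma(u,v).\tag{9}$$

**The layer.** Take $w\ge2em(b+1)\log n$ independent copies of $F$. By a union bound, with positive probability every ordered pair is served by some copy. Use such copies as the coordinates of $X$. Then
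$$|X_u-X_v|\le\sigma(u,v),\qquad|(PX)_u-(PX)_v|\ge(1-\varepsilon)\sigma(u,v).$$
In particular, $X$ is nonconstant. Define $\phi$ coordinatewise by
$$\phi(h)_i=\min_v\big((1-\varepsilon)X_{v,i}+|h-(PX)_v|\big).$$
This map is nonexpansive in the maximum norm. At $h=(PX)_u$ the minimum is attained by $v=u$, which proves (3). ∎

### B.6. Proof of Proposition 4.6

Take $H$ from Lemma A.3 with $s=2(\Delta+1)$ and $\eta=1/2$. Give $\mathbb R^{\mathcal V}/H$ the quotient norm of $\ell_1$. Its dimension is at most $C\Delta\log n$.

If $z$ is supported on a set $A$ with $|A|\le s$ and $h\in H$, then
$$\|z+h\|_1\ge\|z\|_1+\|h\|_1-2\sum_{x\in A}|h(x)|\ge\|z\|_1.$$
So the quotient map preserves the norm of $z$. Let $X_u$ be the class of $\mathbf 1_u$. Then $|X_u|=1$, and for $u\ne v$,
$$|(PX)_u-(PX)_v|=\|\mu_u-\mu_v\|_1\ge2(1-\tau).$$

For $\xi$ in the quotient, define
$$a_u(\xi)=\big(1-\tau-|\xi-(PX)_u|\big)_+,\qquad\phi(\xi)=\sum_ua_u(\xi)X_u.$$
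At most one $a_u(\xi)$ is positive, and $\phi(PX)=(1-\tau)X$.

It remains to check that $\phi$ is nonexpansive. If $a_u(\xi)>0$ and $a_v(\xi')>0$ with $u\ne v$, the triangle inequality gives
$$|\phi(\xi)-\phi(\xi')|\le a_u(\xi)+a_v(\xi')\le|\xi-\xi'|.$$
Otherwise $\phi(\xi)-\phi(\xi')=(a_u(\xi)-a_u(\xi'))X_u$ for a single $u$, and $a_u$ is 1-Lipschitz. ∎

### B.7. Proof of Theorem 4.7

**Part (i).** Rescale so that $S(X^0)=1$. Choose $s\le Cw/(1-\lambda)$ with $\lambda^s\le17^{-w}/32$.

Since $\mathbb ED_s\le1$, some ball of radius $2$ contains $X^s_u$ for a set of vertices of measure at least $1/2$. By the usual volume comparison, $17^w$ balls of radius $1/4$ cover this ball. Cauchy–Schwarz then shows that the pairs with $D_s\le1/2$ have measure at least $17^{-w}/4$.

Lemma A.2 gives $D_s\le1+|e|-\frac12\mathbf 1\{D_s\le1/2\}$ with $\mathbb E|e|\le\lambda^s$. Applying the lemma once more,
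$$S(X^{2s})\le1-17^{-w}/8+2\lambda^s\le1-17^{-w}/16.$$
Iterating proves (i).

**Part (ii).** Keep $\sigma$ from B.5 and put $\gamma=(1-\theta)^2$. Let $r$ be the least integer with $\theta^r\le\gamma/4$. Take $H$ from Lemma A.3 with $s=2(\Delta+1)^{r+1}$ and $\eta=\gamma/8$.

Let $E$ be the space of functions on $\mathcal V$ with sum zero, equipped with the transport norm
$$\|z\|_\sigma=\max\Big\{\langle f,z\rangle=\sum_xf(x)z(x)\ :\ f\text{ is 1-Lipschitz for }\sigma\Big\}.$$
The feature space is $E/(H\cap E)$ with the quotient norm. Its dimension is at most $C_{\Delta,\theta}\log n$. Let $X_u$ be the class of $\mathbf 1_u-\pi$, so that $|X_u-X_v|\le\sigma(u,v)$.

We claim that $|(PX)_u-(PX)_v|\ge(1-\varepsilon)\sigma(u,v)$ for $u\ne v$. Given the claim, $X$ is nonconstant and $X^k=(1-\varepsilon)^kX$ satisfies (4), which proves (ii).

Put $z=\mu_u-\mu_v$ and $A=\tilde{\mathcal N}_u\cup\tilde{\mathcal N}_v$. By (9), some $f$ that is 1-Lipschitz for $\sigma$ has $\langle f,z\rangle\ge(1-\varepsilon)\sigma(u,v)$. It suffices to show that $\|z+h\|_\sigma\ge\langle f,z\rangle$ for every $h\in H\cap E$.

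The function $g(y)=\min_{x\in A}(f(x)+\sigma(x,y))$ is 1-Lipschitz and equals $f$ on $A$. For $y\notin A$ and $y'\ne y$, applying (8) to the minimizing $x$ gives
$$g(y')-g(y)\le\sigma(y,y')-\gamma.$$
So we may lower $g$ by $\gamma$ on any subset of $\mathcal V\setminus A$ and keep it 1-Lipschitz. Lowering it where $h<0$ gives
$$\|z+h\|_\sigma\ge\langle f,z\rangle+\langle g,h\rangle+\gamma\sum_{y\notin A}(-h(y))_+.\tag{10}$$

Since $h$ has sum zero, the last term is at least $\gamma(\frac12-\eta)\|h\|_1\ge\frac38\gamma\|h\|_1$.

For the middle term, put $m=1+\min_Af$. Then $|g(y)-m|\le\theta^{d(y,A)}$. At most $s$ vertices lie within distance $r$ of $A$, so
$$|\langle g,h\rangle|=|\langle g-m,h\rangle|\le(\eta+\theta^r)\|h\|_1\le\tfrac38\gamma\|h\|_1.$$
Substituting both bounds into (10) proves the claim. ∎

### B.8. Proof of Corollary 5.1

**Parts (i) and (ii).** For every sufficiently large prime $q'\equiv1\pmod{4q}$, Lubotzky et al. (1988) construct a non-bipartite $(q+1)$-regular Ramanujan graph with $q'(q'^2-1)/2$ vertices and girth at least $2\log_qq'$.

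For large $\ell$, the prime number theorem in arithmetic progressions provides such a $q'$ in $[q^{\ell+3},2q^{\ell+3}]$. The resulting graph has $\log n\le C_q\ell$. By Lemma 4.4(ii), it is $(q^{-1/2},\ell)$-dispersive. It also has $b\le Cq^\ell$ and $\varepsilon\le C_qq^{-\ell/2}$.

Theorem 4.5 now gives $T\ge c_qq^{\ell/2}$ when $w\ge C_q\ell^2q^\ell$. Theorem 4.7(ii) gives $T_{\rm data}\ge c_qq^{\ell/2}$ when $w\ge C_q\ell$. In each case, take the largest $\ell$ that $w$ allows.

**Part (iii).** For an odd prime $p$, consider the Cayley graph of the additive group of $\mathbb F_{p^2}$ with generators $\{x:x^{p+1}=1\}$. It is $(p+1)$-regular, and its nontrivial eigenvalues have absolute value at most $2\sqrt p$ (Li, 1992).

A common neighbor $x$ of $0$ and $z\ne0$ satisfies $x^{p+1}=(z-x)^{p+1}=1$, and hence $z^px^2-z^{p+1}x+z=0$. So two distinct vertices have at most two common neighbors, and $\tau\le4/(p+2)$.

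Proposition 4.6 gives $T\ge(p+2)/8$ when $w\ge Cp\log p$. By Bertrand's postulate, we can choose such a prime with $p\ge cw/\log w$. ∎
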